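# A First-Order Proof That (f, l)-divergences Are f-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of García-García, von Luxburg and Santos-Rodríguez, which identifies an (f, l)-divergence with an f-divergence whose weight is a linear transform of the weight of f. The proof uses the fundamental theorem of calculus and Tonelli's theorem. It does not use the representation of f-divergences by 0-1 Bayes risks, which comes out as a special case. The loss need not be proper or smooth.

## 1. Introduction

Two distributions are far apart if an observation helps a lot in guessing which of them produced it. This help can be measured by the drop in Bayes risk, which depends on a loss l and a prior probability π. García-García et al. (2011) average the drop over π, with a weight determined by a convex function f, and call the result an (f, l)-divergence. Their main result (Thm. 4.5 in that work) says that this average is again an f-divergence. Its weight is obtained from that of f by an explicit integral operator $T_l$, provided the integral converges.

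Their proof, the only one we know, passes through the 0-1 loss. It writes each drop in risk as an f-divergence, expands that divergence into 0-1 Bayes risks over a second prior, exchanges the two priors, and reassembles the result. The expansion and the reassembly both rely on the integral representation theorem for f-divergences (Österreicher & Vajda, 1993; Reid & Williamson, 2011). Streamlined proofs of that theorem or its hockey-stick form appear in Liese & Vajda (2006), Liese (2012) and Hiai et al. (2026, Sec. III). They decompose the convex function into elementary pieces according to its second derivative, and then identify the divergence of each piece.

We show that this detour can be dropped. An f-divergence is the integral of the absolute slope of its generator over the region between the two densities (Sec. 3), and averaging weights averages slopes. One exchange of integrals then proves the theorem (Sec. 4.1). No second-order expansion or 0-1 risk is needed. The only ingredient we keep is that a drop in risk is an f-divergence, which we verify from the definitions (Sec. 2).

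The proof ends with Sec. 4.1. The remaining sections deduce the representation theorem, treat the square loss and examine the convergence hypothesis.

### Notation and definitions

Let P, Q be probability distributions on a space $\mathcal X$, with densities p, q with respect to $\mu=P+Q$, chosen so that $p+q=1$. A *generator* is a convex function f on $(0,\infty)$ with $f(1)=0$, real-valued unless stated otherwise. We write $f'$ for its right derivative and $f''$ for the Stieltjes measure of $f'$. Its divergence (Ali & Silvey, 1966) is

$$\mathbb I_f(P,Q)=\int q\,f(p/q)\,d\mu .\tag{1}$$

As usual, the integrand means $qf(0^+)$ where $p=0$, and $p\lim_{t\to\infty}f(t)/t$ where $q=0$. Adding a multiple of $t-1$ to f leaves Eq. (1) unchanged.

For $P\ll Q$ this is the definition of García-García et al. (2011). For other pairs they assign the value ∞, but their integral identities require the usual convention. For instance, the risk integral for the variational divergence is always finite.

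A *loss* is any function $l:\{0,1\}\times A\to[0,\infty)$, where A is a non-empty set of predictions. Usually $A=[0,1]$, and $A=(0,1)$ accommodates the log-loss. The point-wise Bayes risk is $\underline L_l(\eta)=\inf_a[\eta\,l(1,a)+(1-\eta)\,l(0,a)]$. For a prior $\pi\in(0,1)$, put $m=\pi p+(1-\pi)q$. The drop in risk, or *statistical information*, is

$$\Delta\underline{\mathbb L}_l(\pi,P,Q)=\underline L_l(\pi)-\int m\,\underline L_l(\pi p/m)\,d\mu .\tag{2}$$

## 2. Bayes risks and convex generators

In this section we check that Eq. (2) has the form of Eq. (1). We write the Bayes risk in homogeneous form, as is common (see e.g. Williamson & Cranko, 2022):

$$H_\pi(u,v)=\inf_a\,[\pi u\,l(1,a)+(1-\pi)v\,l(0,a)],\qquad u,v\ge0 .$$

This function is finite, concave and positively homogeneous, and Eq. (2) equals $H_\pi(1,1)-\int H_\pi(p,q)\,d\mu$. By concavity,

$$f_l^\pi(t)=H_\pi(1,1)-H_\pi(t,1)=\underline L_l(\pi)-(\pi t+1-\pi)\,\underline L_l\!\left(\frac{\pi t}{\pi t+1-\pi}\right)\tag{3}$$

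is a generator. By homogeneity,

$$q\,f_l^\pi(p/q)=q\,H_\pi(1,1)-H_\pi(p,q).$$

This also holds where p or q vanishes, since letting an argument of $H_\pi$ decrease to 0 is an infimum and so commutes with $\inf_a$. Integrating gives the following classical fact.

**Lemma 2.1** (Österreicher & Vajda, 1993). *For every loss, prior and pair P, Q, we have $\Delta\underline{\mathbb L}_l(\pi,P,Q)=\mathbb I_{f_l^\pi}(P,Q)$.*

## 3. Background on weights and slopes

In this section we express a divergence through the first derivative of its generator. The *weight function* of a smooth generator is

$$\gamma_f(c)=\frac1{c^3}\,f''\!\left(\frac{1-c}{c}\right),\qquad 0<c<1.\tag{4}$$

For a general generator the weight is a measure $\Gamma_f$ (Liese & Vajda, 2006), namely the image of $(1+t)f''(dt)$ under $t\mapsto c=1/(1+t)$. It is finite on compact subsets of $(0,1)$, and it has density $\gamma_f$ in the smooth case.

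To go back from a weight to a generator, take any Borel measure Γ on $(0,1)$ and define its *slope* and its *generator* by

$$k_\Gamma(t)=\int_{1/(1+t)}^{1/2}c\,\Gamma(dc)\quad(0<t\le\infty),\qquad g_\Gamma(t)=\int_1^t k_\Gamma(s)\,ds .\tag{5}$$

Here $\int_a^b$ is taken over $[a,b)$ if $a\le b$, and means $-\int_b^a$ otherwise. The slope is non-decreasing and vanishes at 1, so $g_\Gamma$ is convex with values in $[0,\infty]$. It is real-valued exactly when Γ is finite on compact sets, and then $g_\Gamma'=k_\Gamma$ and $\Gamma_{g_\Gamma}=\Gamma$. In all cases we call $\mathbb I_{g_\Gamma}$ the *f-divergence with weight* Γ.

For $\Gamma=\Gamma_f$, the definition gives $k_\Gamma=f'-f'(1)$. Hence $g_\Gamma(t)=f(t)-f'(1)(t-1)$ and $\mathbb I_{g_\Gamma}=\mathbb I_f$, as it should be.

Now substitute $s=y/q$ in Eq. (5):

$$q\,g_\Gamma(p/q)=\int_q^p k_\Gamma(y/q)\,dy .$$

This includes the case $p=0$. Where $q=0$ we read $y/q=\infty$, and both sides equal $p\,k_\Gamma(\infty)$, because monotonicity of $k_\Gamma$ gives $g_\Gamma(t)/t\to k_\Gamma(\infty)$. The integrand has the sign of $p-q$ or vanishes. Integrating over $\mathcal X$ therefore gives the following formula.

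**Lemma 3.1.** *Let R be the set of pairs $(x,y)$ with y strictly between $q(x)$ and $p(x)$. For every weight Γ,*

$$\mathbb I_{g_\Gamma}(P,Q)=\iint_R|k_\Gamma(y/q)|\,dy\,d\mu .\tag{6}$$

We claim no novelty for first-derivative formulas of this kind. Related ones, written in terms of the distribution of the likelihood ratio, appear in Sason (2018) and Hiai et al. (2026, Sec. III.D).

## 4. (f, l)-divergences

**Definition** (García-García et al., 2011). The *(f, l)-divergence* of a generator f and a loss l is

$$\mathbb I_{f,l}(P,Q)=\int_0^1\Delta\underline{\mathbb L}_l(\pi,P,Q)\,\Gamma_f(d\pi).\tag{7}$$

Let $\Phi_\pi$ be the weight of $f_l^\pi$. The operator $T_l$ sends a σ-finite weight Γ to the mixture

$$T_l\Gamma=\int_0^1\Phi_\pi\,\Gamma(d\pi).\tag{8}$$

When the weights have densities, $T_l\Gamma_f$ has density

$$\gamma_{f,l}(c)=\int_0^1\varphi_{l,\pi}(c)\,\gamma_f(\pi)\,d\pi,\qquad \varphi_{l,\pi}(c)=\frac1{c^3}\,(f_l^\pi)''\!\left(\frac{1-c}{c}\right).\tag{9}$$

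This is the transformed weight function of the original theorem, with the variables placed as in Eqs. (8) and (11) of that work.

Everything here is measurable. Indeed, $H_\pi(t,1)=2H_{1/2}(\pi t,1-\pi)$ is continuous in $(\pi,t)$, since a finite concave function is continuous on the open quadrant. Taking limits of difference quotients shows that $k_{\Phi_\pi}(t)$ is jointly measurable, and hence that $\Phi_\pi$ depends measurably on π.

### 4.1. From (f, l)-divergences to f-divergences

For fixed t, the quantity $|k_\Gamma(t)|$ is the integral against Γ of a non-negative function that does not depend on Γ. So, by the definition of a mixture,

$$|k_{T_l\Gamma}(t)|=\int_0^1|k_{\Phi_\pi}(t)|\,\Gamma(d\pi),\qquad 0<t\le\infty .$$

Let $g=g_{T_l\Gamma}$. Applying in turn Eq. (6), Tonelli's theorem, Eq. (6) again and Lemma 2.1, we obtain

$$\begin{aligned}
\mathbb I_g(P,Q)&=\iint_R\int_0^1|k_{\Phi_\pi}(y/q)|\,\Gamma(d\pi)\,dy\,d\mu\\
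&=\int_0^1\iint_R|k_{\Phi_\pi}(y/q)|\,dy\,d\mu\,\Gamma(d\pi)\\
&=\int_0^1\mathbb I_{f_l^\pi}(P,Q)\,\Gamma(d\pi)
=\int_0^1\Delta\underline{\mathbb L}_l(\pi,P,Q)\,\Gamma(d\pi).
\end{aligned}$$

This proves the main theorem.

**Theorem 4.1.** *Let l be any loss and Γ any σ-finite weight. For all P, Q,*

$$\int_0^1\Delta\underline{\mathbb L}_l(\pi,P,Q)\,\Gamma(d\pi)=\mathbb I_{g_{T_l\Gamma}}(P,Q)\in[0,\infty].$$

*In particular, every (f, l)-divergence equals the f-divergence with weight $T_l\Gamma_f$. Whenever Eq. (9) applies and converges, this is the f-divergence with weight function $\gamma_{f,l}$. Its generator is real-valued if and only if $T_l\Gamma_f$ is finite on compact subsets of $(0,1)$.*

### 4.2. Recovering the 0-1 representation

For the 0-1 loss, $H_\pi(t,1)=\min(\pi t,1-\pi)$. The derivative of $f^\pi_{0-1}$ is constant except for a jump of size π at $t=(1-\pi)/\pi$, where $1+t=1/\pi$. Thus $\Phi_\pi$ is the unit mass at π, and $T_{0-1}$ is the identity. Theorem 4.1 then contains the representation theorem on which the original proof rests.

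**Corollary 4.2.** *For every σ-finite weight Γ,*

$$\mathbb I_{g_\Gamma}(P,Q)=\int_0^1\Delta\underline{\mathbb L}_{0-1}(c,P,Q)\,\Gamma(dc).$$

The choice $\Gamma=\Gamma_f$ gives the classical representation of $\mathbb I_f$. If Eq. (9) converges for almost every c, then $T_l\Gamma_f$ is σ-finite, and the choice $\Gamma=T_l\Gamma_f$ gives

$$\mathbb I_{f,l}(P,Q)=\int_0^1\Delta\underline{\mathbb L}_{0-1}(c,P,Q)\,\gamma_{f,l}(c)\,dc .$$

This is Eq. (8) of García-García et al. (2011). So their theorem follows whether a weight function is understood through Eq. (4) or through 0-1 risks.

### 4.3. An example: Power generators and the square loss

Here we recover the eigendivergences found in the original work. Put $h(t)=\inf_a[t\,l(1,a)+l(0,a)]$, and let $w=-h''$, a non-negative measure on $(0,\infty)$.

With $s=(1-\pi)/\pi$ we have $H_\pi(t,1)=(1-\pi)h(t/s)$, so $(f_l^\pi)'(t)=-\pi h'(t/s)$. The same substitution turns $\pi\,\Gamma_f(d\pi)$ into $f''(ds)$. Hence

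$$k_{T_l\Gamma_f}(t)=\int_0^\infty[h'(1/s)-h'(t/s)]\,f''(ds)=\begin{cases}\nu((1,t]),&t\ge1,\\-\nu((t,1]),&t<1,\end{cases}\tag{10}$$

where ν is the image of $f''(ds)\,w(du)$ under $(s,u)\mapsto su$. That is, the loss acts on $f''$ by multiplicative convolution with w.

If $f''(ds)=s^{\alpha-2}ds$, scaling gives $\nu=\lambda_\alpha f''$ with $\lambda_\alpha=\int u^{1-\alpha}w(du)$. By Eq. (6) and Theorem 4.1, $\mathbb I_{f,l}=\lambda_\alpha\mathbb I_f$, with the convention $0\cdot\infty=0$.

For the square loss $l_{SQ}(y,a)=(y-a)^2$ we find $h(t)=t/(1+t)$ and $w(du)=2(1+u)^{-3}du$, so $\lambda_0=\lambda_1=1$. The Kullback-Leibler generator $t\log t$ has $\alpha=1$. The Jeffreys generator adds to it $-\log t$, which has $\alpha=0$. This yields Corollary 4.6 of García-García et al. (2011).

**Corollary 4.3.** $\mathbb I_{KL,SQ}=\mathbb I_{KL}$ *and* $\mathbb I_{J,SQ}=\mathbb I_J$.

Also $\lambda_2=\infty$. So the $(\chi^2,SQ)$-divergence, their example of a divergent weight, is infinite whenever $P\ne Q$.

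### 4.4. A remark on convergence

If convergence of Eq. (9) means that $\gamma_{f,l}$ is locally integrable, Theorem 4.1 provides a real-valued generator. If it means only point-wise convergence, generators with infinite values must be allowed, as the following example shows.

For $n\ge1$, let $\beta_n$ be a smooth probability density supported in $[-2^{-n-3},2^{-n-3}]$. Choose $f''$ and w so that their images under the logarithm have the respective densities

$$\sum_n2^n\beta_n(x-4^n-2^{-n}),\qquad\sum_j2^{-j}\beta_j(x+4^j).$$

This w arises from a bounded proper loss. For $a\in[0,1]$ and $o=a/(1-a)$, take $l(1,a)=w((o,\infty))$ and $l(0,a)=\int_{(0,o]}u\,w(du)$. Then $t\,l(1,a)+l(0,a)\ge\int\min(t,u)\,w(du)$, with equality at $o=t$, so $-h''=w$.

Up to a change of variable and a finite positive factor, Eq. (9) is the ordinary convolution of the two displayed densities. Only finitely many of its terms with $n\ne j$ meet any bounded set. The terms with $n=j$ each have mass 1, and are supported in the disjoint intervals $[\tfrac34 2^{-n},\tfrac54 2^{-n}]$.

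So Eq. (9) converges at every point, yet $\nu((1,t])=\infty$ for all $t>1$. By Eqs. (6) and (10), $\mathbb I_{f,l}(P,Q)=\infty$ whenever $P\ne Q$. No real-valued generator has this divergence, since it would give a finite value for any two fully supported distributions on a two-point space.

## 5. Conclusions

The equivalence between (f, l)-divergences and f-divergences holds because a divergence is a non-negative integral of its absolute slope, and slopes are linear in the weight. This argument needs no decomposition into 0-1 risks. It treats non-smooth generators, improper losses and singular pairs of distributions together, and it yields the classical integral representation as the case in which $T_l$ is the identity.

## References

Ali, S.M. and Silvey, S.D. A general class of coefficients of divergence of one distribution from another. *Journal of the Royal Statistical Society, Series B*, 28:131–142, 1966.

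García-García, D., von Luxburg, U., and Santos-Rodríguez, R. Risk-based generalizations of f-divergences. In *Proceedings of the 28th International Conference on Machine Learning*, pp. 417–424, 2011.

Hiai, F., Mosonyi, M., and Tomamichel, M. Hockey stick f-divergences. arXiv:2607.08760, 2026.

Liese, F. φ-divergences, sufficiency, Bayes sufficiency, and deficiency. *Kybernetika*, 48(4):690–713, 2012.

Liese, F. and Vajda, I. On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory*, 52(10):4394–4412, 2006.

Österreicher, F. and Vajda, I. Statistical information and discrimination. *IEEE Transactions on Information Theory*, 39(3):1036–1039, 1993.

Reid, M.D. and Williamson, R.C. Information, divergence and risk for binary experiments. *Journal of Machine Learning Research*, 12:731–817, 2011.

Sason, I. On f-divergences: Integral representations, local behavior, and inequalities. arXiv:1804.06334, 2018.

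Williamson, R.C. and Cranko, Z. Information processing equalities and the information–risk bridge. arXiv:2207.11987, 2022.
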